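# A Short Proof of the Efficiency of Projected Kernel Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected kernel calibration estimates the parameters of an imperfect computer model by penalized least squares. Its main theorem, due to Tuo, states that consistent local minimizers have the same first-order expansion as the semi-parametric efficient $L_2$ calibration estimator. We give a short and self-contained proof. The native norm of a projected kernel is a quotient norm, so the problem can be posed in one fixed Hilbert space, with a penalty that does not involve the calibration parameter. The expansion then follows from the normal equations and one variance calculation, without spectral analysis of the kernel or empirical process theory. The proof needs only a finite error variance and allows a range of smoothing parameters.

## 1. Introduction

A computer model of a physical process usually contains parameters whose values have to be inferred from physical data. This task is called *calibration*. Kennedy and O'Hagan [6] allow for the imperfection of the model by adding a discrepancy function with a Gaussian process prior. The parameter and the discrepancy are then confounded, and Tuo and Wu [14] show that the limit of the estimate depends on the prior. In [13] they take the $L_2$-best parameter as the target and estimate it efficiently by a two-step method, the $L_2$ calibration.

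At the $L_2$-best parameter, the discrepancy is orthogonal to the parameter derivatives of the model. Plumlee [9] builds this constraint into the prior through the orthogonal Gaussian processes of [10]. Tuo [12] uses their covariance functions to define a one-step method with a Bayesian interpretation, the *projected kernel calibration*. The main result of that paper [12, Theorem 4.3] is that this method is asymptotically equivalent to the $L_2$ calibration.

In this work we give a simpler proof of that result. In the original formulation, both the space of discrepancies and its norm move with the parameter. We write the discrepancy as the projection of a free function and penalize the free function instead. The estimator stays the same, but now neither the space nor the penalty moves.

Section 2 sets up the problem and reviews the earlier arguments. Section 3 identifies the native space of a projected kernel. Section 4 reformulates the estimator and states the theorems, and Section 5 discusses them. All proofs are in Section 6. Numbered items of [12] refer to its arXiv version.

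## 2. Background

Let $\Omega\subset\mathbb R^d$ be convex and compact, with nonempty interior. We observe
$$y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n .$$
The $x_i$ are independent and uniform on $\Omega$. The $e_i$ are independent and identically distributed, independent of the design, with mean zero and variance $\sigma^2<\infty$. Write
$$\langle v,w\rangle=\frac1{|\Omega|}\int_\Omega vw,\qquad \langle v,w\rangle_n=\frac1n\sum_{i=1}^n v(x_i)w(x_i),$$
with norms $\|\cdot\|$ and $\|\cdot\|_n$. The data vectors $y$ and $e$ may also appear in $\langle\cdot,\cdot\rangle_n$. Inner products act entrywise on vectors and matrices of functions. For example, $\langle v,w^T\rangle$ has entries $\langle v_j,w_k\rangle$. The symbol $\perp$ refers to $\langle\cdot,\cdot\rangle$.

### 2.1. Purpose of Calibration

Let $f_\theta=y^s(\cdot,\theta)$ be the known computer model, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. Denote its gradient and Hessian in $\theta$ by $g_\theta$ and $\dot g_\theta$. The target is
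$$\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\|\zeta-f_\theta\|^2,$$
which is taken to be interior to $\Theta$, as in [12]. Put
$$\Psi(\theta)=\langle f_\theta-\zeta,g_\theta\rangle,\qquad D_\theta=\langle g_\theta,g_\theta^T\rangle .$$
The gradient of $\|\zeta-f_\theta\|^2$ is $2\Psi(\theta)$, so $\Psi(\theta^*)=0$. Its Hessian at $\theta^*$ is $V=2\Psi'(\theta^*)$.

### 2.2. Review on Existing Proofs

The argument of [12] has an analytic part and a probabilistic part. The analytic part compares the projected and the original native norms by means of integral operators and Mercer expansions. It then bounds the derivative of the projected norm with respect to $\theta$. The probabilistic part uses the metric entropy of Sobolev balls and several results from [16]: a modulus of continuity for an empirical process, a rate theorem for penalized least squares, a comparison of empirical and $L_2$ norms, and asymptotic equicontinuity.

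The closest later work known to us is that of Wang [17], who studies the local minima of the same criterion and proves efficiency of a penalized variant. It relies on the norm comparison of [12], keeps the parameter-dependent penalty, and assumes sub-Gaussian errors. Xie and Xu [18] treat a Bayesian counterpart of the two-step method. Li, Zhang and Tuo [7] derive the limit law of the two-step estimator by extending the theory of [15] for linear functionals of kernel ridge regression.

### 2.3. Goal of This Work

Our aim is to prove the theorem of [12], for every consistent sequence of local minimizers, from elementary Hilbert space theory and the Sobolev embedding theorem.

The ingredients have precedents. Theorem 3.1 is an instance of the classical description of a reproducing kernel Hilbert space by a feature map; see [2] and [11, Theorem 4.21]. Moment bounds in a norm that depends on the smoothing parameter, as in Lemma 6.1, are familiar from smoothing splines and kernel ridge regression [3, 4, 5]. Testing penalized normal equations in a well-chosen direction is the method of [8, 13]. The proof in [12] already moves $\theta$ while projecting a fixed function, and it inverts the matrix $A$ of Section 6.5. Our contribution is to remove $\theta$ from the penalty, and to show that one inequality (Lemma 6.2) and one test function then suffice.

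## 3. Projected Kernels and Their Native Spaces

Let $K$ be a continuous, symmetric, positive definite kernel on $\Omega$. Its native space, or reproducing kernel Hilbert space, is denoted by $\mathcal H=\mathcal N_K(\Omega)$. This space is separable, its elements are continuous, and
$$\|v\|\le\sup_\Omega|v|\le C\|v\|_{\mathcal H}. \tag{1}$$
Throughout, $C$ is a nonrandom constant that does not depend on $n$ and may change from line to line.

Let $\mathcal G\subset\mathcal H$ be finite dimensional. Let $P$ be the $L_2$ projection onto $\mathcal G$, and let $Q=I-P$. The *projected kernel* $K_{\mathcal G}$ of [10, 12] is obtained by applying $Q$ to each of the two arguments of $K$.

**Theorem 3.1.** *The native space of $K_{\mathcal G}$ is $Q\mathcal H$, and*
$$\|\delta\|_{\mathcal N_{K_{\mathcal G}}(\Omega)}=\min\{\|u\|_{\mathcal H}:\ u\in\mathcal H,\ Qu=\delta\}. \tag{2}$$

We call the minimizer in (2) the *lift* of $\delta$. Strict positive definiteness of $K_{\mathcal G}$ is never needed.

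## 4. Projected Kernel Calibration

### 4.1. Methodology

Let $\mathcal G_\theta$ be the span of the entries of $g_\theta$, with projections $P_\theta$ and $Q_\theta=I-P_\theta$. For a smoothing parameter $\lambda=\lambda_n>0$, the criterion of [12] is
$$L(\theta,\delta)=\|y-f_\theta-\delta\|_n^2+\lambda\|\delta\|^2_{\mathcal N_{K_{\mathcal G_\theta}}(\Omega)},\qquad \theta\in\Theta,\quad \delta\in\mathcal N_{K_{\mathcal G_\theta}}(\Omega).$$
Local minimum points of $L$ are understood with respect to the distance $|\theta-\theta'|+\|\delta-\delta'\|_{\mathcal H}$. By (1), they include the local minimum points for the $L_2$ or the uniform distance. They also include those obtained from local minima of the profile $\theta\mapsto\min_\delta L(\theta,\delta)$.

We work instead with
$$\ell(\theta,u)=\|y-f_\theta-Q_\theta u\|_n^2+\lambda\|u\|_{\mathcal H}^2,\qquad u\in\mathcal H .$$
Whenever $\mathcal G_\theta\subset\mathcal H$, Theorem 3.1 gives
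$$\ell(\theta,u)\ge L(\theta,Q_\theta u),\quad\text{with equality if $u$ is the lift of $Q_\theta u$.} \tag{3}$$
Hence $L$ and $\ell$ have the same profile.

### 4.2. Asymptotic Theory

We use the following conditions.

* **(C1)** $\mathcal H$ embeds continuously in the Sobolev space $H^m(\Omega)$ for some $m>d/2$, and $\zeta\in\mathcal H$.
* **(C2)** The sequence $\lambda$ is nonrandom, and $\rho:=\lambda+n^{-1}\lambda^{-d/(2m)}=o(n^{-1/2})$.
* **(C3)** On a neighborhood of $\theta^*$, the function $y^s(x,\cdot)$ is twice continuously differentiable for each $x$, and the entries of $f_\theta$, $g_\theta$ and $\dot g_\theta$ are bounded in $\mathcal H$.
* **(C4)** The matrices $V$ and $D_{\theta^*}$ are invertible.

Condition (C2) says that $n^{-m/d}\ll\lambda\ll n^{-1/2}$. The choice $\lambda\asymp n^{-2m/(2m+d)}$ of [12] gives $\rho\asymp\lambda$, and it satisfies (C2) because $m>d/2$.

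The first two theorems give the prediction rate and the existence of consistent local minimizers. The proof of the third does not depend on them.

**Theorem 4.1.** *Assume (C1) and (C2). Suppose that*
$$\|f_\theta\|_{\mathcal H}\le C\quad\text{and}\quad\|v\|_{\mathcal H}\le C\|v\|\qquad\text{for all }\theta\in\Theta,\ v\in\mathcal G_\theta. \tag{4}$$
*If $(\hat\theta_n,\hat\delta_n)$ minimizes $L$ globally, then $\hat\zeta_n=f_{\hat\theta_n}+\hat\delta_n$ satisfies*
$$\|\hat\zeta_n-\zeta\|^2+\lambda\|\hat\zeta_n-\zeta\|_{\mathcal H}^2=O_p(\rho).$$
*In particular, $\lambda\asymp n^{-2m/(2m+d)}$ gives $\|\hat\zeta_n-\zeta\|=O_p(n^{-m/(2m+d)})$ and $\|\hat\zeta_n\|_{\mathcal H}=O_p(1)$.*

**Theorem 4.2.** *Under (C1)–(C4), there are pairs $(\hat\theta_n,\hat\delta_n)$ that are local minimum points of $L$ with probability tending to one and satisfy $\hat\theta_n\to\theta^*$ in probability.*

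The main theorem is the following.

**Theorem 4.3.** *Assume (C1)–(C4). Let $(\hat\theta_n,\hat\delta_n)$ be any pairs that are local minimum points of $L$ with probability tending to one and satisfy $\hat\theta_n\to\theta^*$ in probability. Then*
$$\hat\theta_n-\theta^*=2V^{-1}\left\{\frac1n\sum_{i=1}^n e_i\frac{\partial y^s}{\partial\theta}(x_i,\theta^*)\right\}+o_p(n^{-1/2}). \tag{5}$$
*Consequently, $\sqrt n(\hat\theta_n-\theta^*)$ converges in law to $N(0,4\sigma^2V^{-1}D_{\theta^*}V^{-1})$.*

This is the expansion of the $L_2$ calibration [13], which is the meaning of semi-parametric efficiency in [12].

*Remark 4.4 (the conclusion).* The expansion is printed in [12] with $-2V^{-1}$. The correct sign is the one in (5), and the limit law is unaffected. Our $V$ is the expectation used in [12, (5)]. It equals the integral in [12, (20)] under the normalization $|\Omega|=1$.

*Remark 4.5 (the hypotheses).* Conditions (C1)–(C4) require nothing beyond what is used in [12]. Three points need comment.

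1. That paper uses $\zeta\in\mathcal H$ and the continuity of the second derivatives without listing them. The first enters when $\zeta-f_{\theta^*}$ is inserted in the penalty, and the second in the final Taylor expansion.
2. The derivative bounds [12, (21), (22)] are printed with the projected norm, which is undefined on nonzero elements of $\mathcal G_\theta$. We read them as finite bounds in $\mathcal H$, the form in which [12, Lemma 6.6] uses them.
3. The second bound in (4) is stated in [12] for the $q$ partial derivatives, but the proof there applies it to their whole span. We state it for the span. Theorems 4.2 and 4.3 do not assume (4).

## 5. Discussion

The following table shows what replaces each part of the original argument.

| In [12] | Here |
|---|---|
| Strict positive definiteness of $K_{\mathcal G}$ (Theorem 3.2) | Not needed |
| Norm comparison (Theorem 3.3, Lemmas 6.1–6.5) | The identity (2) |
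| Derivative of the projected norm (Lemma 6.6) | Not needed |
| Entropy, modulus of continuity, empirical norm comparison, equicontinuity | The variance bound (8) |
| Separate arguments for prediction and consistency | Lemma 6.2 |

The shorter proof also gives more. The exponential moment of [12] is replaced by a finite variance, and $\lambda$ may vary over the range (C2). In addition, the proof in [12] applies rates established for the global minimizer to a local one. Lemma 6.2 covers local minimizers directly.

The proofs use the definition of $\theta^*$ only through $\Psi(\theta^*)=0$. Theorems 4.2 and 4.3 therefore hold at every interior stationary point of the $L_2$ loss that satisfies (C3) and (C4). This agrees with the finding of [17] that even local maxima of the $L_2$ loss attract local minima of $L$.

## 6. Technical Proofs

For random $Y_n\ge0$, the notation $O_p(Y_n)$ means $O_p(1)Y_n$, and likewise for $o_p$. If a choice of minimizers is not measurable, convergence statements are read in outer probability.

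### 6.1. Proof of Theorem 3.1

By (1) and $\mathcal G\subset\mathcal H$, the map $Q$ is a bounded operator on $\mathcal H$ with null space $\mathcal G$. Let $\mathcal M$ be the orthogonal complement of $\mathcal G$ for the inner product of $\mathcal H$. Give $Q\mathcal H$ the inner product that makes the bijection $Q:\mathcal M\to Q\mathcal H$ an isometry. Then $Q\mathcal H$ is a Hilbert space whose norm is the right side of (2).

Let $Q^*$ be the adjoint of $Q$ in $\mathcal H$, and put $k_t=Q^*K(\cdot,t)$. Then
$$\langle u,k_t\rangle_{\mathcal H}=(Qu)(t),\qquad u\in\mathcal H .$$
Taking $u\in\mathcal G$ shows that $k_t\in\mathcal M$. Taking $u=K(s,\cdot)$ gives $k_t(s)=(QK(s,\cdot))(t)$, so
$$K_{\mathcal G}(\cdot,t)=Qk_t=QQ^*K(\cdot,t). \tag{6}$$
For $u\in\mathcal M$ it follows that $\langle Qu,K_{\mathcal G}(\cdot,t)\rangle_{Q\mathcal H}=\langle u,k_t\rangle_{\mathcal H}=(Qu)(t)$. Thus $K_{\mathcal G}$ is the reproducing kernel of $Q\mathcal H$. A reproducing kernel determines its Hilbert space [2], which proves the theorem. ∎

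### 6.2. Some Lemmas

The first lemma contains all the uniform probability estimates that we need. Define an equivalent Hilbert norm on $\mathcal H$ by $\|v\|_\lambda^2=\|v\|^2+\lambda\|v\|_{\mathcal H}^2$.

**Lemma 6.1.** *Assume (C1) and (C2), and fix $g\in\mathcal H$. With suprema taken over $\|v\|_\lambda\le1$,*

(i) $\alpha_n:=\sup|\langle e,v\rangle_n|=O_p(\rho^{1/2})$;

(ii) $\sup|\langle g,v\rangle_n-\langle g,v\rangle|=O_p(\rho^{1/2})$;

(iii) $\beta_n:=\sup\big|\|v\|_n^2-\|v\|^2\big|=o_p(1)$.

*Proof.* On a bounded Lipschitz domain, and hence on $\Omega$, the Sobolev embedding theorem [1] gives $\sup|v|^2\le C(\|v\|^2+|v|_m^2)$ for continuous $v\in H^m$ with $m>d/2$. Here $|v|_m$ is the top-order seminorm, of Slobodeckij type if $m$ is not an integer. Fix $x\in\Omega$ and $0<t\le1$. Apply this inequality to $z\mapsto v(x+t(z-x))$, which is defined on $\Omega$ by convexity. A change of variables gives
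$$v(x)^2\le Ct^{-d}\big(\|v\|^2+t^{2m}|v|_m^2\big).$$
For large $n$ we may take $t=\lambda^{1/(2m)}$, and then $v(x)^2\le Cn\rho\|v\|_\lambda^2$ for all $v\in\mathcal H$. Let $\{\phi_k\}$ be an orthonormal basis of $(\mathcal H,\|\cdot\|_\lambda)$. Parseval's identity for the functional $v\mapsto v(x)$ yields
$$\sum_k\phi_k(x)^2\le Cn\rho,\qquad x\in\Omega. \tag{7}$$

For a function $F$ of $(x,e)$, let $\nu(F)=n^{-1}\sum_iF(x_i,e_i)-EF(x_1,e_1)$. For any square integrable $\xi=\xi(x,e)$, independence and (7) give
$$E\sum_k\nu(\xi\phi_k)^2\le\frac1nE\Big[\xi^2\sum_k\phi_k^2\Big]\le C\rho\,E\xi^2. \tag{8}$$
Any $v$ with $\|v\|_\lambda\le1$ is a uniformly convergent series $\sum a_k\phi_k$ with $\sum a_k^2\le1$. By the Cauchy–Schwarz inequality,
$$\nu(\xi v)^2\le\sum_k\nu(\xi\phi_k)^2,\qquad \nu(v^2)^2\le\sum_{k,l}\nu(\phi_l\phi_k)^2 .$$
Now (i) and (ii) follow from (8) with $\xi=e$ and $\xi=g$. For (iii), take $\xi=\phi_l$ in (8) and sum over $l$ using (7). This gives $E\beta_n^2\le Cn\rho^2$, which tends to zero by (C2). ∎

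We next define the fitting error $h$, a measure $S$ of its size, and the size $b$ of the part of $h$ that no choice of $u$ can remove:
$$h(\theta,u)=f_\theta+Q_\theta u-\zeta,\qquad S(\theta,u)=\|h(\theta,u)\|^2+\lambda\|u\|_{\mathcal H}^2+\rho,\qquad b(\theta)=\|P_\theta(f_\theta-\zeta)\| .$$
Note that $b(\theta^*)=0$. Since $Q_\theta u\perp\mathcal G_\theta$, we have for every $u$
$$\langle h(\theta,u),g_\theta\rangle=\Psi(\theta),\qquad b(\theta)\le\|h(\theta,u)\|. \tag{9}$$

**Lemma 6.2.** *Assume (C1) and (C2). Let $T\subset\Theta$ be a set on which $\|f_\theta\|_{\mathcal H}$ and the norm of $Q_\theta:\mathcal H\to\mathcal H$ are bounded. Then*
$$\|h(\theta,u)\|_\lambda^2\le CS(\theta,u)\qquad\text{on }T\times\mathcal H. \tag{10}$$
*Moreover, there are $R_n=O_p(\rho)$ such that, with probability tending to one, for all $\theta,\tau\in T$ and $u\in\mathcal H$,*
$$\ell(\theta,u)\le\inf_{u'}\ell(\tau,u')\quad\Longrightarrow\quad S(\theta,u)\le3b(\tau)^2+R_n .$$

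*Proof.* The bound (10) follows from $\|h\|_{\mathcal H}\le C(1+\|u\|_{\mathcal H})$ and $\lambda\le\rho$. Since $\ell=\|e-h\|_n^2+\lambda\|u\|_{\mathcal H}^2$, we get
$$\big|\ell-\|e\|_n^2+\rho-S\big|=\big|\|h\|_n^2-\|h\|^2-2\langle e,h\rangle_n\big|\le C\beta_nS+2\alpha_n\sqrt{CS}.$$
By Lemma 6.1, the event $C\beta_n\le1/4$ has probability tending to one. On this event the right side is at most $S/2+4C\alpha_n^2$, throughout $T\times\mathcal H$. Hence $\ell(\theta,u)\le\ell(\tau,u')$ implies
$$S(\theta,u)\le3S(\tau,u')+16C\alpha_n^2 .$$
Choose $u'=\zeta-f_\tau$. Then $h(\tau,u')=P_\tau(f_\tau-\zeta)$, so $S(\tau,u')\le b(\tau)^2+C\rho$. Finally, $\alpha_n^2=O_p(\rho)$. ∎

The last lemma collects elementary consequences of smoothness. Derivatives in $\theta$ are taken pointwise in $x$.

**Lemma 6.3.** *Assume (C1), (C3) and (C4). There is a closed ball $B\subset\Theta$ centered at $\theta^*$, inside the neighborhood of (C3), on which $\Psi$ is continuously differentiable and*

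(i) $C^{-1}|\theta-\theta^*|\le b(\theta)\le C|\theta-\theta^*|$;

(ii) $\|Q_\theta u\|_{\mathcal H}+\|\partial_\theta Q_\theta u\|_{\mathcal H}\le C\|u\|_{\mathcal H}$ *for all* $u\in\mathcal H$;

(iii) $\theta\mapsto Q_\theta$ *is continuous in the operator norm of* $\mathcal H$.

*Proof.* By (1) and (C3), the functions $f_\theta$, $g_\theta$ and $\dot g_\theta$ are uniformly bounded near $\theta^*$. We may therefore differentiate under the integral sign, and $\Psi$ and $D_\theta$ are continuously differentiable. By (C4), on a small ball $B$ the matrix $D_\theta^{-1}$ is bounded and $|\Psi(\theta)|\asymp|\theta-\theta^*|$. We have
$$P_\theta u=g_\theta^TD_\theta^{-1}\langle g_\theta,u\rangle .$$
Thus $b(\theta)^2=\Psi(\theta)^TD_\theta^{-1}\Psi(\theta)$, which gives (i). The same formula and the product rule give (ii).

If $v$ is a finite linear combination of functions $K(\cdot,x)$, then $\langle Q_\theta u,v\rangle_{\mathcal H}$ is a combination of point values. Its derivative is therefore $\langle\partial_\theta Q_\theta u,v\rangle_{\mathcal H}$. Such $v$ are dense in $\mathcal H$, so (ii) and the mean value theorem give $\|Q_\theta u-Q_\tau u\|_{\mathcal H}\le C|\theta-\tau|\,\|u\|_{\mathcal H}$. ∎

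### 6.3. Proof of Theorem 4.1

By (4) and (1), $\|P_\theta u\|_{\mathcal H}\le C\|u\|\le C\|u\|_{\mathcal H}$, so Lemma 6.2 applies with $T=\Theta$. Let $\hat u$ be the lift of $\hat\delta_n$. By (3), the pair $(\hat\theta_n,\hat u)$ minimizes $\ell$. Taking $\tau=\theta^*$ gives $S(\hat\theta_n,\hat u)=O_p(\rho)$, and (10) completes the proof. ∎

### 6.4. Proof of Theorem 4.2

For fixed $\theta\in B$, minimizing $L$ is a kernel ridge regression. The minimum is attained and equals
$$\lambda\,r_\theta^T(\mathbf K_\theta+n\lambda I)^{-1}r_\theta,\qquad r_\theta=(y_i-f_\theta(x_i))_i,\quad\mathbf K_\theta=(K_{\mathcal G_\theta}(x_i,x_j))_{ij}.$$
This is continuous in $\theta$ by (6) and Lemma 6.3(iii). Hence $L$ has a minimizer $(\hat\theta_n,\hat\delta_n)$ subject to $\theta\in B$. Let $\hat u$ be the lift of $\hat\delta_n$. By Lemma 6.3(i), (9), and Lemma 6.2 with $T=B$ and $\tau=\theta^*$,
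$$|\hat\theta_n-\theta^*|^2\le Cb(\hat\theta_n)^2\le CS(\hat\theta_n,\hat u)=O_p(\rho).$$
So $\hat\theta_n$ is consistent. With probability tending to one it is interior to $B$, and then the pair is a local minimum point of $L$. ∎

### 6.5. Proof of Theorem 4.3

We drop the index $n$ from the estimators. With probability tending to one, $(\hat\theta,\hat\delta)$ is a local minimum point and $\hat\theta$ is interior to $B$. We work on this event. Let $\hat u$ be the lift of $\hat\delta$. By (3) and Lemma 6.3(iii), all $(\theta,u)$ near $(\hat\theta,\hat u)$ satisfy
$$\ell(\theta,u)\ge L(\theta,Q_\theta u)\ge L(\hat\theta,\hat\delta)=\ell(\hat\theta,\hat u).$$
Thus $(\hat\theta,\hat u)$ is a local minimum point of $\ell$. Write $h$ and $S$ for their values at this point, and put
$$\Delta=|\hat\theta-\theta^*|,\qquad g=g_{\hat\theta},\qquad g_*=g_{\theta^*},\qquad w=\partial_\theta h(\theta,\hat u)\big|_{\theta=\hat\theta}.$$
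By Lemma 6.3(ii), $\|w\|_{\mathcal H}\le C(1+\|\hat u\|_{\mathcal H})$.

*Step 1: the size of the error.* The function $\ell(\hat\theta,\cdot)$ is convex, so $\hat u$ minimizes it globally. Lemma 6.2 with $T=B$ and $\tau=\hat\theta$, together with Lemma 6.3(i), gives
$$S=O_p(\rho+\Delta^2)=o_p(1). \tag{11}$$

*Step 2: the residuals are almost orthogonal to $g_*$.* Let $r_i=e_i-h(x_i)$ be the residuals. Differentiate $\ell$ in $\theta$, and in $u$ along a direction $z$ with $Q_{\hat\theta}z=z$. Because the penalty is free of $\theta$, the normal equations are
$$\langle r,w\rangle_n=0,\qquad \langle r,z\rangle_n=\lambda\langle\hat u,z\rangle_{\mathcal H}\quad\text{for all }z\in\mathcal H\text{ with }z\perp\mathcal G_{\hat\theta}. \tag{12}$$
Differentiating the identity in (9) with respect to $\theta$, and using $\|h\|^2\le S=o_p(1)$, we find
$$A:=\langle w,g^T\rangle=\Psi'(\hat\theta)-\langle h,\dot g_{\hat\theta}\rangle=\tfrac12V+o_p(1).$$
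So with probability tending to one $A$ is invertible, and $A^{-1}=O_p(1)$. Take the vector of test functions
$$z=g_*-\langle g_*,g^T\rangle A^{-1}w .$$
It satisfies $\langle z,g^T\rangle=0$ and $\|z\|_{\mathcal H}=O_p(1+\|\hat u\|_{\mathcal H})$. The two equations in (12) now give
$$\langle r,g_*\rangle_n=\langle r,z\rangle_n=\lambda\langle\hat u,z\rangle_{\mathcal H}=O_p\big(\lambda+\lambda\|\hat u\|_{\mathcal H}^2\big)=O_p(S). \tag{13}$$

*Step 3: the expansion.* Since $e_i=r_i+h(x_i)$, and $\Psi(\hat\theta)=\langle h,g\rangle$ by (9),
$$\langle e,g_*\rangle_n-\Psi(\hat\theta)=\langle r,g_*\rangle_n+\big\{\langle h,g_*\rangle_n-\langle h,g_*\rangle\big\}+\langle h,g_*-g\rangle .$$
The first term on the right is $O_p(S)$ by (13). The second is $O_p(\sqrt{\rho S})$ by Lemma 6.1(ii) and (10). The third has norm at most $C\Delta\sqrt S$, because $\dot g_\theta$ is uniformly bounded on $B$. By (11), all three are $O_p(\rho+\Delta^2)$.

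Consistency gives $\Delta^2=o_p(\Delta)$ and $\Psi(\hat\theta)=\frac12V(\hat\theta-\theta^*)+o_p(\Delta)$. Therefore
$$\tfrac12V(\hat\theta-\theta^*)=\langle e,g_*\rangle_n+O_p(\rho)+o_p(\Delta).$$
Here $V$ is invertible, $\langle e,g_*\rangle_n=O_p(n^{-1/2})$ and $\rho=o(n^{-1/2})$. It follows that $\Delta=O_p(n^{-1/2})$, so both remainders are $o_p(n^{-1/2})$. This proves (5), and the central limit theorem gives the limit law. ∎
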